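# Escape Complexity of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) with radius $\rho$ is attracted by a saddle point of curvature $-\mu$ once $\rho\mu>1$. Larger momentum and smaller batches have been proposed as remedies. We determine how much any remedy of this kind can achieve. We allow an arbitrary randomized optimizer that is fed SAM gradients, and count its steps until the loss drops below the saddle value. In dimension $n$, the worst-case count is $O(\log n)$ for $\rho\mu<1$, is $\sqrt n$ up to a logarithmic factor at $\rho\mu=1$, and is $\Theta\big(\sqrt n\,(2-\frac1{\rho\mu})^{n/2}\big)$ for $\rho\mu>1$. An exponential lower bound holds for all batch sizes, on smooth losses with only three critical points. We also give $2^n$ bounded losses with disjoint sets of minima and identical SAM gradients, so that even unlimited time does not help. Finally, we prove an exponential lower bound for normalized mini-batch SAM with bounded iterates, at arbitrarily small radii.

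## 1. Introduction

Sharpness-aware minimization (SAM) seeks flat minima by evaluating the gradient after a short ascent step (Foret et al., 2021). It is implemented as a wrapper: the perturbed gradient is handed to a *base optimizer*, such as momentum SGD or Adam, in place of the true gradient.

Kim et al. (2023) identified a cost of this substitution. An index-one saddle point with negative eigenvalue $-\mu$ attracts the SAM flow whenever $\rho\mu>1$. From a diffusion analysis, they argued that raising the momentum or lowering the batch size helps SAM get away. One might hope to strengthen this into a guarantee, in the way that added noise lets gradient descent (GD) leave strict saddles in time polylogarithmic in the dimension (Jin et al., 2017).

In this paper, we show that no such guarantee exists above their threshold, for any base optimizer. Near a critical point, SAM replaces a Hessian eigenvalue $a$ by $a(1+\rho a)$, and this map takes the same value at $-\mu$ and at $\mu-1/\rho$. When $\rho\mu>1$, the second number is positive. The escape direction can then be hidden among $n-1$ directions of positive curvature, and the base optimizer receives exactly what it would receive at a minimum.

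Our contributions are as follows:

- We determine the worst-case cost of escape up to a constant factor above the threshold, where it is exponential, and up to a factor $\sqrt{\log n}$ at the threshold, where momentum is nearly optimal.
- We extend the exponential lower bound to adaptively chosen mini-batches, on losses whose only critical points are one saddle and two global minima.
- We construct bounded losses whose minima cannot be identified from any number of SAM gradients. Their smoothness constant is optimal among separable periodic losses.
- We show that normalized mini-batch SAM faces an exponential barrier at every small radius.

## 2. Background

For a loss $\ell:\mathbb R^n\to\mathbb R$ and a radius $\rho>0$, the perturbed weight and the *SAM gradient* are
$$
w^p=w+\rho\nabla\ell(w),\qquad G(w)=\nabla\ell(w^p). \tag{1}
$$
This is the unnormalized form analyzed by Andriushchenko and Flammarion (2022) and Kim et al. (2023). The normalized form uses $w^p=w+\rho\nabla\ell(w)/\|\nabla\ell(w)\|$ and is treated in Section 4.4. With learning rate $\eta$ and momentum $\gamma$, the usual update is
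$$
m_t=\gamma m_{t-1}+G(w_t),\qquad w_{t+1}=w_t-\eta m_t,\qquad m_0=0. \tag{2}
$$

A **base optimizer** is any rule that chooses $w_t$ as a measurable function of a random seed and $G(w_1),\dots,G(w_{t-1})$. This covers (2) with any schedule, as well as adaptive preconditioners, weight decay, averaging, restarts and injected noise. Memory, computation and step lengths are unrestricted.

For a finite sum $\ell=\frac1N\sum_i\ell_i$, the base optimizer also chooses a batch $S_t$ at each step. It receives the SAM gradient of the batch loss $\ell_{S_t}=|S_t|^{-1}\sum_{i\in S_t}\ell_i$. As in practice, both gradient evaluations use the same batch.

Fix $0<\mu\le L$. Let $\mathcal F_n$ consist of the losses with $1$-Lipschitz Hessian such that $\ell(0)=0$, $\nabla\ell(0)=0$, and $H=\nabla^2\ell(0)$ has one eigenvalue $-\mu$ and all others in $(0,L]$. The **escape complexity** $T_n(\rho)$ is the least $T$ for which some base optimizer achieves
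$$
\Pr\Big[\min_{t\le T}\ell(w_t)<0\Big]\ge\frac12\qquad\text{for every }\ell\in\mathcal F_n .
$$
The optimizer knows $\rho,\mu,L$ and the location of the saddle, and any decrease at any step counts as success. Lower bounds for this task therefore apply to more demanding notions of escape.

## 3. Related Work

Kaddour et al. (2022) observed SAM stalling near saddle points, and Compagnoni et al. (2023) explained the attraction through continuous-time models. Park et al. (2025) showed that SAM can also stop at points that are not critical. Si and Yun (2023) and Adly and Le (2026) studied the accuracy floors caused by a fixed radius. Tan et al. (2024) proposed rescaling the SAM gradient to ease escape. These works analyze particular updates. We know of no earlier lower bound on escape that covers all base optimizers.

GD itself can need exponential time to pass a chain of saddles (Du et al., 2017), but added noise removes that obstruction. Jin et al. (2018) proved algorithm-independent lower bounds by hiding a random direction behind adversarial errors in the oracle. We use the same classical hiding argument. In our setting the oracle is exact, and SAM itself erases the information.

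At and below the threshold, escape is related to eigenvector computation from matrix-vector products (Simchowitz et al., 2018). Our lower bound at the threshold uses the reduction to block Krylov methods and the comparison of Wishart moments due to Chewi et al. (2023); see also Dereziński et al. (2026). It also uses the Chebyshev spectrum of Bakshi and Narayanan (2023). Their instance assumes a spectral gap of order at least $n^{-1/2}$. We need a gap of order $(\log n)/n$, which requires unequal multiplicities and a separate indistinguishability argument.

**Comparison to Kim et al. (2023).** Their Theorem 1 gives local attraction of the SAM flow for $\rho\mu>1$. We show that the same inequality separates polynomial from exponential cost over all base optimizers. Their Theorems 2 and 3 concern mean squared displacement in a diffusion model. Our bounds concern descent: a base optimizer can travel as far as it likes and still fail to lower the loss.

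## 4. Main Results

We first bound the escape complexity in three regimes (Section 4.1). We then move the exponential bound to mini-batch training on a simple landscape (Section 4.2). Next we remove the limit on time (Section 4.3). Finally, we turn to normalized SAM (Section 4.4).

### 4.1 Escape Becomes Exponentially Hard at the Attraction Threshold

Suppose that $\rho\mu>1$, and set
$$
\lambda=\mu-\frac1\rho,\qquad \kappa=\rho\lambda\mu,\qquad \theta_*=\frac{\lambda}{\lambda+\mu}.
$$
Note that $(1-\theta_*)^{-1}=2-\frac1{\rho\mu}$. For a unit vector $v$, let
$$
H_v=\lambda I-(\lambda+\mu)vv^\top,\qquad q_v(w)=\tfrac12w^\top H_vw .
$$
Since $1+\rho\lambda=\rho\mu$ and $1-\rho\mu=-\rho\lambda$, we have
$$
H_v(I+\rho H_v)=\kappa I\qquad\text{for every }v. \tag{3}
$$
The SAM gradient of $q_v$ thus carries no information about $v$. On the other hand, $q_v(w)<0$ requires $\langle v,w\rangle^2>\theta_*\|w\|^2$. The following standard estimates show that this cone is exponentially small.

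**Lemma 1.** *Let $\pi_n(\theta)=\Pr[\langle v,e_1\rangle^2>\theta]$, where $v$ is uniform on the unit sphere of $\mathbb R^n$ and $0<\theta<1$. Then $\pi_n(\theta)$ is nonincreasing in $n$. For $n\ge3$ and an absolute constant $c>0$,*
$$
\frac{c\,(1-\theta)^{(n-1)/2}}{\sqrt n}\le\pi_n(\theta)\le\frac{(1-\theta)^{(n-1)/2}}{\sqrt{(n-1)\theta}} .
$$
*Moreover, $\pi_n(\theta)\le2e^{-(n-1)\theta/2}$ and $\pi_n(\frac1{4n})\ge\frac12$.*

*Proof.* See Appendix A.

**Theorem 1 (Escape complexity).** *Fix $\rho,\mu,L$ and let $n\to\infty$.*

*(a) If $\rho\mu<1$, then $T_n(\rho)=O(\log n)$.*

*(b) If $\rho\mu=1$, then $T_n(\rho)=\Omega(\sqrt{n/\log n})$ and $T_n(\rho)=O(\sqrt n)$.*

*(c) If $\rho\mu>1$, then*
$$
T_n(\rho)=\Theta\left(\sqrt n\,\Big(2-\frac1{\rho\mu}\Big)^{n/2}\right).
$$

*Proof.* See Appendix A.

Part (a) is the familiar behavior of momentum near an unstable point (O'Neill and Wright, 2019), and we include it for comparison. The upper bounds in (a) and (b) are attained by (2) with $\gamma=1$, followed by averaging in (b). High momentum is therefore nearly optimal at the threshold, in line with the advice of Kim et al.

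Above the threshold, the optimal order is attained by random guessing inside one eigenspace. The cost is large even for a slight excess. With $\rho\mu=1.1$ and $n=1000$, the proof gives $T_n(\rho)>10^{19}$.

The hard loss depends on $\rho$, but a single distribution of losses can defeat a whole grid of radii.

**Corollary 1 (Grid search).** *Let $\rho_1,\dots,\rho_r>1/\mu$ be distinct, let $\theta_j$ be the value of $\theta_*$ at $\rho_j$, and let $n=1+rk$. There is a distribution on $\mathcal F_n$ under which, for every $j$, every base optimizer run with radius $\rho_j$ reaches negative loss within $T$ steps with probability at most $T\pi_{k+1}(\theta_j)$.*

*Proof.* See Appendix A.

### 4.2 Momentum and Batch Size Cannot Remove the Barrier

The quadratic $q_v$ has no minimum and no sampling noise. We now add both without revealing $v$.

Fix $\theta\in(0,\theta_*)$. Choose a smooth convex function $\Psi$ with
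$$
\Psi(s)=\lambda-(\lambda+\mu)s\ \text{ for }s\le\theta,\qquad \Psi''>0\ \text{ on }(\theta,\theta_*),\qquad \Psi'(s)=0\ \text{ for }s\ge\theta_* .
$$
It suffices to let $\Psi''$ be a bump function of integral $\lambda+\mu$. Take any data $z_1,\dots,z_N\in\mathbb R^n$ with mean zero, and any $R\ge2\theta^{-1/2}\big(1+\rho^2\mu^2\max_i\|z_i\|\big)$. Define the full loss and the sample losses by
$$
\ell_v(w)=\frac{R^2+\|w\|^2}{2}\,\Psi\!\left(\frac{\langle v,w\rangle^2}{R^2+\|w\|^2}\right)-\frac{\lambda R^2}{2},\qquad
\ell_{v,i}(w)=\ell_v(w)-\langle H_vz_i,w\rangle . \tag{4}
$$

**Theorem 2 (Lower bound for all batch sizes).** *Let $\rho\mu>1$, $n\ge3$ and $K=\mu+\frac12\max\Psi''$. The constant $K$ does not depend on $n$ or on the data, and the following hold.*

*(i) Every sample loss satisfies $-\mu I\preceq\nabla^2\ell_{v,i}\preceq KI$. The loss $\ell_v$ is coercive and has exactly three critical points. One is a saddle at $0$, with value $0$ and Hessian $H_v$. The other two are nondegenerate global minima, with value at most $-\mu\theta R^2/2$.*

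*(ii) GD with $\eta=1/K$ converges to a global minimum from every point outside $v^\perp$. From a uniformly random unit vector, it reaches negative loss in $O(\log n)$ steps with probability at least $1/2$.*

*(iii) For uniformly random $v$, every base optimizer, with any adaptive choice of batches, satisfies*
$$
\Pr\Big[\min_{t\le T}\ell_v(w_t)<0\Big]\le T\pi_n(\theta)\le2Te^{-(n-1)\theta/2}.
$$

*Proof.* See Appendix A.

The proof shows that, except with probability $T\pi_n(\theta)$, the run is identical to a run of SAM on the convex sample losses $\frac\lambda2\|w-z_i\|^2$. As $\theta\uparrow\theta_*$, the exponential rate approaches the optimal rate of Theorem 1(c), at the price of a larger $K$.

The example is not short of gradient noise. Kim et al. model the per-sample noise covariance by the matrix absolute value $|H|$. For the $2n$ data points $\pm\sqrt{n/\lambda}\,e_j$, the covariance in (4) is $H_v^2/\lambda$. This equals $|H_v|$ on $v^\perp$ and exceeds it in the escape direction.

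### 4.3 Minima and Saddle Points Can Be Globally Indistinguishable

In Theorem 2, the SAM gradient still depends on $v$ inside a small cone. For a larger radius, a bounded loss can conceal its minima everywhere. Let $f$ be the continuously differentiable function of period $2$ given by
$$
f(x)=\begin{cases}\frac12x^2,&|x|\le\frac23,\\[2pt] \frac13-(x-1)^2,&|x-1|\le\frac13,\end{cases}
$$
and let
$$
\ell_a(w)=\frac1\rho\sum_{j=1}^nf(w^{(j)}-a_j),\qquad a\in\{0,1\}^n, \tag{5}
$$
where $w^{(j)}$ is the $j$-th coordinate. The gradient of $\ell_a$ is $(2/\rho)$-Lipschitz. Its local minima form the lattice $a+2\mathbb Z^n$, and all have value $0$.

**Theorem 3 (Unlimited time does not help).** *GD with $0<\eta\le\rho$ converges to a global minimum of $\ell_a$ from almost every point. However, all $2^n$ losses (5) have the same SAM gradient on $\mathbb R^n$. If $a$ is uniform and $\hat w$ is computed from any number of SAM gradients, then*
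$$
\mathbb E\,\ell_a(\hat w)\ge\frac{n}{8\rho},\qquad
\Pr\Big[\operatorname{dist}_\infty(\hat w,\,a+2\mathbb Z^n)<\tfrac12\Big]\le2^{-n}.
$$

*Proof.* See Appendix A.

For comparison, a uniformly random point of $[0,2]^n$ has expected loss $4n/(27\rho)$. No base optimizer improves on this blind guess by more than a factor $32/27$.

The smoothness constant $2/\rho$ is optimal for examples of this form.

**Proposition 1.** *Let $\ell(w)=\sum_jf_j(w^{(j)})$, where each $f_j$ is periodic and $f_j'$ has finitely many zeros per period, all with a change of sign. If $\nabla\ell$ is $K$-Lipschitz with $\rho K<2$, then a local minimum of $\ell$ can be determined from the function $G$ alone.*

*Proof.* See Appendix A.

### 4.4 Normalized SAM Meets a Barrier at Every Small Radius

Under normalization, the effective radius on a batch $S$ is $\rho/\|\nabla\ell_S\|$. It varies with $w$, so (3) no longer applies. Instead, we shape the loss so that the ascent step lands exactly on the ridge through the saddle.

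**Theorem 4 (Normalized mini-batch SAM).** *Let $0<\rho\le1$, $1\le B<N$ and $n\ge3$. There are an even function $\varphi$ and vectors $\xi_1,\dots,\xi_N\in\mathbb R^N$ with mean zero such that the sample losses*
$$
\ell_{v,i}(x,y)=\varphi(\langle v,x\rangle)+\langle\xi_i,y\rangle,\qquad (x,y)\in\mathbb R^n\times\mathbb R^N,
$$
*have the following properties.*

*(i) Their Hessians have norm at most $2$ and are $4$-Lipschitz. Their average $\ell_v$ has a critical point at the origin, with value $0$ and least Hessian eigenvalue $-1$. All its local minima are global.*

*(ii) SGD with $\eta=1/2$, started with $x$ uniform on the unit sphere, reaches loss at most $-1/3$ in $O(\log n)$ steps with probability at least $1/2$. Up to that time, $\|x_t\|\le3$.*

*(iii) Consider any base optimizer that receives normalized SAM gradients of batches of $B$ distinct samples and keeps $\|x_t\|\le R$, where $R\ge1$. For uniformly random $v$,*
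$$
\Pr\Big[\min_{t\le T}\ell_v(x_t,y_t)<-\frac{\rho^4}{4}\Big]\le2T\exp\Big(-\frac{(n-1)\rho^4}{8R^2}\Big).
$$

*Proof.* See Appendix A.

The constants in (i) and (ii) do not depend on $\rho$. For any fixed radius, however small, a substantial decrease within a fixed ball thus takes time exponential in $n$.

## 5. Limitations and Future Work

Our lower bounds are worst-case statements, and the losses are tuned to the radius. We do not claim that such losses are typical of neural networks. Theorem 4 also tunes the noise to the batch size and requires bounded iterates. The upper bounds in Theorem 1 use exact arithmetic near the saddle and guarantee only a small decrease. Their purpose is to locate the limit of the lower bounds.

The model excludes methods that use loss values, the unperturbed gradient (Zhuang et al., 2022), or its norm (Tan et al., 2024). It also fixes the radius during a run. Some such restriction is necessary. With two radii, $\rho_2G_{\rho_1}(w)-\rho_1G_{\rho_2}(w)=(\rho_2-\rho_1)Hw+O(\|w\|^2)$, and the proof of Theorem 1(a) then gives escape in $O(\log n)$ steps.

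We leave open the factor $\sqrt{\log n}$ in Theorem 1(b). We also do not know whether bounded nonseparable losses can behave as in Theorem 3 when $1<\rho K<2$.

## 6. Conclusion

The radius at which a saddle point begins to attract SAM is also the radius at which SAM gradients can stop distinguishing it from a minimum. Up to that radius, momentum gives escape in polynomial time. Beyond it, every base optimizer needs exponential time in the worst case, at any batch size. A remedy with a general guarantee must use information beyond the perturbed gradient at a single radius.

## Impact Statement

This paper proves mathematical limits on a class of optimization methods. We foresee no direct societal risk.

## Appendix A. Proofs

Every lower bound is proved for a random loss that is independent of the optimizer's seed. We may therefore fix the seed and average over it afterwards. A bound on the average success probability also holds for at least one loss in the family.

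### Proof of Lemma 1

The variable $\langle v,e_1\rangle^2$ has the law of $g_1^2/(g_1^2+\dots+g_n^2)$ for independent standard Gaussians, which gives monotonicity in $n$. Its density on $(0,1)$ is
$$
b_n\,s^{-1/2}(1-s)^{(n-3)/2},\qquad c\sqrt n\le b_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac{n-1}{2\pi}} .
$$
Integrating over $[\theta,1]$, where $1\le s^{-1/2}\le\theta^{-1/2}$, gives the two-sided estimate. The exponential bound follows when $(n-1)\theta\ge1$ and is trivial otherwise. Finally, the mass of $[0,\frac1{4n}]$ is at most $b_n/\sqrt n<\frac12$. ∎

### Proof of Theorem 1

Let $\ell\in\mathcal F_n$, let $v$ be a unit eigenvector of $H$ for $-\mu$, and put $J=H+\rho H^2$ and $\bar L=L(1+\rho L)$. By Taylor's theorem, for $\|w\|\le1$,
$$
\|G(w)-Jw\|\le C_0\|w\|^2,\qquad \big|\ell(w)-\tfrac12w^\top Hw\big|\le\tfrac16\|w\|^3, \tag{6}
$$
where $C_0$ depends only on $\rho$ and $L$.

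**Lower bound in (c).** Take $\ell=q_v\in\mathcal F_n$ with $v$ uniform. By (3), $G(w)=\kappa w$, so the iterates are independent of $v$. Each has negative loss with probability at most $\pi_n(\theta_*)$. Hence $T_n(\rho)\ge1/(2\pi_n(\theta_*))$, and Lemma 1 gives the claim.

**Upper bound in (c).** Take $n$ large enough that $\theta_*+1/n<1$. Choose $\delta\in(0,1)$ with $(\lambda+\mu)\delta^2+2\delta\le\lambda/n$. Query $he_1,\dots,he_n$, where $0<h<\min\{1,\mu/n\}$. By (6), if $h$ is small enough, symmetrizing the matrix with columns $G(he_i)/h$ gives $\hat J$ with $\|\hat J-J\|\le\delta^2$. The choice of $h$ is uniform over $\mathcal F_n$.

Let $E$ be the span of the eigenvectors of $\hat J$ whose eigenvalues lie within $\delta$ of $\kappa$. Since $Jv=\kappa v$, we have $\|(\hat J-\kappa I)v\|\le\delta^2$. The projection $P_Ev$ therefore satisfies $\|P_Ev\|^2\ge1-\delta^2$. Also, $\|(J-\kappa I)x\|\le2\delta$ for every unit vector $x\in E$.

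Every eigenvalue $a\ge\lambda$ of $H$ satisfies
$$
a+\rho a^2-\kappa=(a-\lambda)(1+\rho a+\rho\lambda)\ge a-\lambda .
$$
Expand a unit vector $x\in E$ in an eigenbasis of $H$ and apply Cauchy–Schwarz. With $\bar v=P_Ev/\|P_Ev\|$, this gives
$$
x^\top Hx\le\lambda-(\lambda+\mu)\langle v,x\rangle^2+\|(J-\kappa I)x\|
\le\lambda-(\lambda+\mu)\langle\bar v,x\rangle^2+\frac\lambda n .
$$
If $\langle\bar v,x\rangle^2>\theta_*+1/n$, then $x^\top Hx<-\mu/n$, and so $\ell(hx)<0$ by (6). A uniform unit vector in $E$ meets this condition with probability at least $\pi_n(\theta_*+1/n)$. Independent trials give
$$
T_n(\rho)\le n+\big\lceil1/\pi_n(\theta_*+1/n)\big\rceil=O\big(\sqrt n\,(1-\theta_*)^{-n/2}\big).
$$

**Upper bounds in (a) and (b).** Run (2) with $\gamma=1$ and $\eta=2/\bar L$ from $w_1=hz$, where $z$ is a uniform unit vector. By Lemma 1, $\langle v,z\rangle^2\ge\frac1{4n}$ with probability at least $\frac12$. Assume this event.

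Over any fixed number of steps, (6) gives $w_t=hP_t(J)z+O(h^2)$, uniformly in $\ell$ and $z$, where
$$
P_0=P_1=1,\qquad P_{t+1}(\nu)=2(1-\nu/\bar L)P_t(\nu)-P_{t-1}(\nu).
$$
A positive eigenvalue $a$ of $H$ corresponds to $\nu=a(1+\rho a)\in(0,\bar L]$. Writing $\cos\phi=1-\nu/\bar L$ with $\phi\in(0,\pi/2]$, we have
$$
P_t(\nu)=\frac{\cos((t-\frac12)\phi)}{\cos(\phi/2)},\qquad |P_t(\nu)|\le\sqrt2 .
$$

In case (a), define $\omega>0$ by $\cosh\omega=1+\mu(1-\rho\mu)/\bar L$. On $v$, the multiplier is $\cosh((t-\frac12)\omega)/\cosh(\omega/2)\ge\frac12e^{(t-1)\omega}$. Thus $x=P_t(J)z$ satisfies
$$
x^\top Hx\le2L-\frac{\mu e^{2(t-1)\omega}}{16n}\le-1
$$
for some $t=O(\log n)$.

In case (b), $Jv=0$. Use the average of the first $k$ iterates as the last query. Its polynomial is $\bar P(\nu)=\sin(k\phi)/(k\sin\phi)$, with $\bar P(0)=1$. Since $\sin^2\phi\ge\nu/\bar L\ge a/\bar L$, we have $a\bar P(\nu)^2\le\bar L/k^2$. Thus $x=\bar P(J)z$ satisfies
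$$
x^\top Hx\le\frac{\bar L}{k^2}-\frac{\mu}{4n}\le-\frac{\mu}{8n}\qquad\text{for }k=\Big\lceil\sqrt{8n\bar L/\mu}\Big\rceil .
$$

In both cases the loss at the actual point is $\frac12h^2x^\top Hx+O(h^3)$. It is negative for a small $h$ that depends only on $n,\rho,\mu,L$.

**Lower bound in (b).** We need a form of the reduction of Chewi et al. (2023) and Bakshi and Narayanan (2023), and include a proof.

**Lemma 2.** *Let $D$ be a symmetric $n\times n$ matrix, let $U$ be a Haar orthogonal matrix, and let $k(k+1)<n$. Suppose that a deterministic algorithm adaptively queries $J=U^\top DU$ at $w_1,\dots,w_k$. Then $(Uw_t)_{t\le k}$ has the same law as*
$$
\Big(\sum_{i=1}^kp_{ti}(D)g_i\Big)_{t\le k}.
$$
*Here $g_1,\dots,g_k$ are independent standard Gaussian vectors and the $p_{ti}$ are polynomials of degree less than $k$. Their coefficients depend only on the moments $M=(g_i^\top D^jg_{i'})_{i,i'\le k,\ 0\le j\le2k}$ and on an independent seed.*

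*Proof.* We reveal $U$ through pairs $(x,Ux)$, choosing one member of each pair adaptively. Call $x$ the left member, and let $V$ be the span of the left members so far. By invariance of Haar measure, given the past, $U$ restricts to a uniformly random isometry from $V^\perp$ to $(UV)^\perp$.

Before round $t$, the revealed pairs will be $(J^jz_i,D^jg_i)$ for $i<t$ and $i+j\le t$, where $g_i=Uz_i$. The left members will determine all earlier answers, and hence $w_t$. Round $t$ has two steps.

1. As a function of the left members, choose a unit vector $y\perp V$ with $w_t\in V+\mathbb Ry$. Set $z_t=\xi+\chi y$, where $\xi$ is a fresh standard Gaussian vector in $V$ and $\chi$ is an independent chi variable with $n-\dim V$ degrees of freedom. Reveal $g_t=Uz_t$. Since $Uy$ is uniform on the unit sphere of $(UV)^\perp$, the vector $g_t$ is standard Gaussian and independent of the past.
2. For $i=1,\dots,t$ in turn, reveal $J^{t+1-i}z_i=U^\top D^{t+1-i}g_i$.

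Now $w_t$ is a linear combination of the vectors $J^jz_i$ with $i+j\le t$. The left members determine its least-norm coefficients, and therefore also $Jw_t$. This continues the induction. The vector $Uw_t$ is the same combination of the $D^jg_i$.

It remains to see what the left members depend on. The norm of each new left member and its inner products with the earlier ones are entries of $M$. They determine its projection onto $V$ and the length of the remainder. The direction of the remainder is $y$ in step 1. In step 2 it is uniform in $V^\perp$, given the whole past. The process therefore has the same law if we draw $g_1,\dots,g_k$ in advance and generate these uniform directions from an independent seed. In that construction, all left members are functions of $M$ and the seed. ∎

Let $k=\lfloor\frac1{200}\sqrt{n/\log n}\rfloor$, with $n$ large. We show that $k$ steps succeed with probability $o(1)$.

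*The instance.* Let $\nu_1<\dots<\nu_{2k+1}$ be the extremal points of the Chebyshev polynomial of degree $2k$, rescaled to $[\bar L/(2k^2),\bar L]$. Lagrange interpolation gives weights $c_l$ with
$$
p(0)=\sum_lc_l\,p(\nu_l)\qquad\text{whenever }\deg p\le2k. \tag{7}
$$
The $c_l$ alternate in sign. Applying (7) to the Chebyshev polynomial itself gives
$$
\sum_l|c_l|=\cosh\Big(2k\operatorname{arccosh}\Big(1+\frac{2}{2k^2-1}\Big)\Big)\le\cosh4<28 .
$$
We can therefore choose integers $n_l$ with sum $n-1$ and
$$
n_l\ge\frac{n|c_l|}{60}+\frac{n}{4k+2}.
$$
In particular, $n_l\ge100k$. Let $a_l$ be the positive root of $a(1+\rho a)=\nu_l$, so that $L/(2k^2)\le a_l\le L$.

Let $\Lambda$ be diagonal, with first entry $-\mu$ and with each $a_l$ repeated $n_l$ times. Take $\ell(w)=\frac12w^\top U^\top\Lambda Uw$ with $U$ Haar. This loss lies in $\mathcal F_n$. Its SAM gradient is $U^\top DUw$, where $D=\Lambda+\rho\Lambda^2$ has first entry $0$, because $\rho\mu=1$, and remaining entries $\nu_l$.

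Apply Lemma 2 and let $X=(g_1,\dots,g_k)\in\mathbb R^{n\times k}$. Let $\zeta^\top$ be its first row, let $X_l$ be the block of rows belonging to $\nu_l$, and let $W_l=X_l^\top X_l$. With $p_t=(p_{t1},\dots,p_{tk})^\top$, we may write
$$
2\ell(w_t)=\sum_la_l\,p_t(\nu_l)^\top W_l\,p_t(\nu_l)-\mu\langle p_t(0),\zeta\rangle^2 . \tag{8}
$$

*The moments hide $\zeta$.* By (7),
$$
X^\top D^jX=\sum_l\nu_l^j\,(W_l+c_l\zeta\zeta^\top),\qquad0\le j\le2k .
$$
Thus $M$ is a function of $Y=(W_l+c_l\zeta\zeta^\top)_l$. We compare $Y$ with $W=(W_l)_l$, which is independent of $\zeta$.

Condition on $\zeta$, and rotate $\mathbb R^k$ so that $\zeta$ lies on the last axis. The Schur complement of the leading $(k-1)\times(k-1)$ block of $W_l$ is the squared distance from the last column of $X_l$ to the span of the others. It is $\chi^2$ with $r_l=n_l-k+1$ degrees of freedom, and it is independent of all entries of $W_l$ except the last diagonal one. Adding $c_l\zeta\zeta^\top$ leaves those entries fixed and shifts the Schur complement by $c_l\|\zeta\|^2$.

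For the $\chi^2_r$ density $\psi$ with $r>4$,
$$
\int\Big(\sqrt{\psi(x-s)}-\sqrt{\psi(x)}\Big)^2dx\le s^2\int\big((\sqrt\psi)'\big)^2dx=\frac{s^2}{8(r-4)} .
$$
This squared Hellinger distance is subadditive over independent factors, and its square root bounds total variation. Since $r_l-4\ge n_l/2$, the total variation distance between $Y$ and $W$ given $\zeta$ is at most
$$
\|\zeta\|^2\Big(\sum_l\frac{c_l^2}{4n_l}\Big)^{1/2}\le\frac{21\|\zeta\|^2}{\sqrt n}.
$$
Hence $(\zeta,Y)$ and $(\zeta,W)$ are within $21k/\sqrt n=o(1)$ in total variation.

If the polynomials were computed from $W$ in place of $Y$, the vectors $p_t(0)$ would be independent of $\zeta$. The Gaussian tail bound therefore shows that, with probability at least $1-2k/n-o(1)$,
$$
\langle p_t(0),\zeta\rangle^2\le2(\log n)\|p_t(0)\|^2\qquad\text{for all }t\le k. \tag{9}
$$

*The positive terms dominate.* The least singular value of an $n_l\times k$ standard Gaussian matrix is at least $\sqrt{n_l}-\sqrt k-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $s=0.4\sqrt{n_l}$ shows that $W_l\succeq\frac14n_lI$ for all $l$, except with probability $(2k+1)e^{-8k}=o(1)$.

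By (7) and Cauchy–Schwarz, $\|p_t(0)\|^2\le28\sum_l|c_l|\,\|p_t(\nu_l)\|^2$. Combining these facts with (8) and (9), we obtain, with probability $1-o(1)$,
$$
2\ell(w_t)\ge\Big(\frac{L}{2k^2}\cdot\frac{n}{240}\cdot\frac1{28}-2\mu\log n\Big)\|p_t(0)\|^2\ge0\qquad\text{for all }t\le k .
$$
The last inequality uses $L\ge\mu$ and $k^2\le n/(40000\log n)$. Thus $T_n(\rho)>k$ for large $n$. ∎

### Proof of Corollary 1

Take $\ell(w)=\frac12w^\top Hw$, where $H$ has Haar eigenvectors, one eigenvalue $-\mu$, and each eigenvalue $\lambda_i=\mu-1/\rho_i$ with multiplicity $k$. Fix $j$ and condition on the eigenspaces of the $\lambda_i$ with $i\ne j$. Their orthogonal complement $E$ has dimension $k+1$, and the negative eigenvector $v$ is uniform in $E$.

By (3) applied on $E$, the SAM gradient at radius $\rho_j$ does not depend on $v$. Negative loss at $w$ requires $\langle v,P_Ew\rangle^2>\theta_j\|P_Ew\|^2$. A union bound over the $T$ iterates completes the proof. ∎

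### Proof of Theorem 2

Write $u=\langle v,w\rangle$, $w_\perp=w-uv$, $b=R^2+\|w\|^2$ and $s=u^2/b\in[0,1)$. Define $A_0=\Psi-s\Psi'$ and $A_1=\Psi+(1-s)\Psi'$. Since $\nabla s=\frac2b(uv-sw)$,
$$
\nabla\ell_v=A_0w_\perp+A_1uv, \tag{10}
$$
$$
\nabla^2\ell_v=A_0(I-vv^\top)+A_1vv^\top+\frac{2\Psi''}{b}(uv-sw)(uv-sw)^\top . \tag{11}
$$
On the set $Q=\{s\le\theta\}$, we have $\ell_v=q_v$ and $\nabla\ell_v(w)=H_vw$.

**(i)** The line $\lambda-(\lambda+\mu)s$ vanishes at $\theta_*$, and $\Psi$ lies strictly above it there. Hence $\varepsilon:=\Psi(\theta_*)>0$ and $\Psi\ge\varepsilon$, so $\ell_v$ is coercive.

We have $A_0'=-s\Psi''$ and $A_1'=(1-s)\Psi''$. Thus $A_0$ decreases from $\lambda$ to $\varepsilon$, while $A_1$ increases from $-\mu$ to $\varepsilon$ and has a single zero $s_0\in(\theta,\theta_*)$. Also $\|uv-sw\|^2\le bs(1-s)\le b/4$. The Hessian bounds now follow from (11).

By (10), a critical point has $w_\perp=0$, and either $u=0$ or $s=s_0$. This gives the origin and the two points $\pm R\sqrt{s_0/(1-s_0)}\,v$. At the latter, (11) is positive definite because $\Psi''(s_0)>0$. They are global minima by coercivity and symmetry. Their value is at most $\ell_v(\sqrt\theta Rv)=-\mu\theta R^2/2$.

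**(ii)** By the descent lemma and coercivity, the iterates are bounded and their gradients and increments tend to zero. There are finitely many critical points, so the iterates converge to one. Each step multiplies $u$ by $1-A_1/K>0$, and this factor is $1+\mu/K$ near the origin. If $u\ne0$ initially, the limit is therefore a minimum.

Now start from a unit vector with $u^2\ge\frac1{4n}$, which has probability at least $\frac12$. Since $\theta R^2\ge4$, every point with $|u|\le2$ lies in $Q$. There $w_\perp$ shrinks and $u$ is multiplied by $1+\mu/K\le2$. After $O(\log n)$ steps we have $1\le|u|\le2$, and then $2\ell_v\le\lambda-\mu<0$.

**(iii)** Let $\tau=\sqrt{\theta/(1-\theta)}<1$, so that $Q=\{|u|\le\tau\sqrt{R^2+\|w_\perp\|^2}\}$. Consider a batch $S$ with data mean $\bar z$, and a point $w$ in the cone
$$
\langle v,w\rangle^2\le\theta\|w\|^2,\qquad\text{equivalently}\qquad|u|\le\tau\|w_\perp\|. \tag{12}
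$$
Then $w\in Q$, so $\nabla\ell_S(w)=H_v(w-\bar z)$ and
$$
w^p=(I+\rho H_v)w+e,\qquad e=-\rho H_v\bar z,\qquad\|e\|\le\rho\mu\max_i\|z_i\| .
$$
The matrix $I+\rho H_v$ multiplies $w_\perp$ by $\rho\mu$ and $u$ by $-\rho\lambda$. Put $\alpha=\lambda/\mu=1-\frac1{\rho\mu}$. The choice of $R$ gives $2\|e\|\le(1-\alpha)\tau R$, and hence
$$
|\langle v,w^p\rangle|\le\alpha\tau\|w^p_\perp\|+2\|e\|\le\tau\big(\alpha\|w^p_\perp\|+(1-\alpha)R\big)\le\tau\sqrt{R^2+\|w^p_\perp\|^2}.
$$
Thus $w^p\in Q$ as well. By (3), the SAM gradient of the batch is
$$
H_v(w^p-\bar z)=H_v(I+\rho H_v)(w-\bar z)=\kappa(w-\bar z).
$$

Consider a reference run in which the optimizer always receives $\kappa(w-\bar z)$. Its iterates and batches do not depend on $v$. Except with probability $T\pi_n(\theta)$, its first $T$ iterates all satisfy (12). On this event, induction shows that the true run equals the reference run. Since $\theta<\theta_*$, we then have $\ell_v(w_t)=q_v(w_t)\ge0$ for all $t\le T$. ∎

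### Proof of Theorem 3

For $0<x<1$ we have $0<f'(x)\le x$. When $0<\eta\le\rho$, the iteration $x\mapsto x-(\eta/\rho)f'(x)$ therefore decreases to $0$ from every point of $[0,1)$. By symmetry and periodicity, GD converges to a global minimum unless some coordinate starts at a maximum.

The $j$-th coordinate of the SAM gradient of $\ell_a$ is $\rho^{-1}F(w^{(j)}-a_j)$, where $F(x)=f'(x+f'(x))$ is odd and has period $2$. On $[0,1]$, direct computation gives:

| Range of $x$ | $x+f'(x)$ | $F(x)$ |
|---|---|---|
| $[0,\frac13]$ | $2x\in[0,\frac23]$ | $2x$ |
| $[\frac13,\frac23]$ | $2x\in[\frac23,\frac43]$ | $2-4x$ |
| $[\frac23,1]$ | $2-x\in[1,\frac43]$ | $2x-2$ |

Thus $F(1-x)=-F(x)$ on $[0,1]$, and oddness gives $F(x-1)=F(x)$ there. Hence $F$ has period $1$, and the SAM gradient does not depend on $a$.

It follows that $\hat w$ is independent of $a$. A point is at sup-distance less than $\frac12$ from at most one of the lattices $a+2\mathbb Z^n$, which proves the probability bound.

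The function $f(x)+f(x-1)$ is even and has period $1$. It equals $\frac13-\frac12x^2$ on $[0,\frac13]$ and $\frac12(x^2+(1-x)^2)$ on $[\frac13,\frac12]$, so it is at least $\frac14$. Each coordinate therefore contributes at least $1/(8\rho)$ to the expected loss. ∎

### Proof of Proposition 1

The coordinates decouple, so let $n=1$. Rescale the loss so that $\rho=1$, and enlarge $K$ if necessary so that $1\le K<2$. Put $g=\ell'$ and $\Phi(x)=x+g(x)$, so that $G=g\circ\Phi$. The map $\Phi$ is onto, and hence $m:=\max|G|=\max|g|>0$.

Choose any $x$ with $|G(x)|=m$. After a reflection, assume that $G(x)=m$. We claim that the largest zero of $G$ below $x$ is a local minimum of $\ell$.

Let $u=\Phi(x)$, so that $g(u)=m$. If $g(x)\le0$, then $m+|g(x)|\le K|g(x)|$, which gives the contradiction $m\le(K-1)m$. Thus $0<g(x)=u-x\le m$. Since $K<2$, the function $g$ is positive on $[x,x+g(x)/2]$ and on $[u-m/2,u+m/2]$. These intervals meet, so they lie in one component $(c,d)$ of $\{g>0\}$.

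For $y\in(c,x]$ we have both $\Phi(y)\le y+m$ and $\Phi(y)\le u+(x-y)$. Averaging the two bounds gives
$$
c<\Phi(y)\le\frac{x+u+m}{2}<u+\frac m2<d .
$$
Hence $G>0$ on $(c,x]$, while $G(c)=g(c)=0$. So $c$ is the zero in the claim. Since $g$ changes sign at $c$ and is positive to its right, $c$ is a local minimum. ∎

### Proof of Theorem 4

Set
$$
\xi_i=\rho\Big(\frac1B-\frac1N\Big)^{-1/2}\Big(e_i-\frac1N\mathbf 1\Big).
$$
These vectors have mean zero, and the mean $\bar\xi_S$ of any $B$ distinct ones has norm exactly $\rho$. Let $\tau=\rho^2/2\le\rho/2$, and define
$$
\varphi(u)=\rho\sqrt{\rho^2-u^2}-\rho^2\qquad\text{for }|u|\le\tau .
$$
Extend $\varphi$ to an even $C^2$ function by setting $\varphi''(u)=\min\{\varphi''(\tau)+|u|-\tau,\,1\}$ for $|u|\ge\tau$.

**(i)** On $[-\tau,\tau]$,
$$
\varphi''(u)=-\frac{\rho^3}{(\rho^2-u^2)^{3/2}}\in[-2,-1],\qquad
|\varphi'''(u)|=\frac{3\rho^3|u|}{(\rho^2-u^2)^{5/2}}\le\frac32\Big(\frac43\Big)^{5/2}<4 .
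$$
The extension preserves the bound $|\varphi''|\le2$ and the Lipschitz constant $4$. Also $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=-1$. On $(0,\infty)$, the function $\varphi''$ changes sign once and eventually equals $1$. Thus $\varphi'$ has exactly one positive zero, and all local minima of $\ell_v=\varphi(\langle v,x\rangle)$ are global.

**(ii)** We have $\varphi''(u)\le-1+|u|$ everywhere. Together with $\varphi''\ge-2$, this gives $u/2\le-\varphi'(u)\le2u$ on $[0,1]$. It also gives $\varphi(u)\le-\frac12u^2+\frac16u^3\le-\frac13$ on $[1,2]$.

SGD changes $x$ only along $v$. While $|u|=|\langle v,x\rangle|\le1$, each step multiplies $u$ by a factor in $[\frac54,2]$. By Lemma 1, with probability at least $\frac12$ we reach $1\le|u|\le2$ in $O(\log n)$ steps. Throughout, $\|x\|^2\le5$.

**(iii)** If $|u|\le\tau$, the batch gradient $(\varphi'(u)v,\bar\xi_S)$ satisfies
$$
\varphi'(u)=-\frac{\rho u}{\sqrt{\rho^2-u^2}},\qquad\|\nabla\ell_S\|=\frac{\rho^2}{\sqrt{\rho^2-u^2}} .
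$$
The normalized ascent step changes $u$ by $\rho\varphi'(u)/\|\nabla\ell_S\|=-u$. The perturbed point therefore has $u=0$, and the SAM gradient is $(0,\bar\xi_S)$, whatever $v$ is.

Consider the reference run that always receives $(0,\bar\xi_S)$. By Lemma 1, its first $T$ iterates satisfy $|\langle v,x_t\rangle|\le\tau$ except with probability
$$
T\pi_n(\tau^2/R^2)\le2T\exp\Big(-\frac{(n-1)\rho^4}{8R^2}\Big).
$$
On this event the true run equals the reference run. Its losses then satisfy $\varphi(u)\ge-u^2\ge-\rho^4/4$. ∎
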